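# Sharp Recovery Thresholds and Optimal Weights of $\ell_p$-Minimization for Very Sparse Signals with Prior Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order, how many noise-free measurements the global minimizer of a weighted $\ell_p$-norm, $0<p\le1$, needs to recover signals with a non-uniform sparsity pattern. The sensing matrix has a Haar distributed kernel. The signal has $k\to\infty$ non-zero entries in a fixed number of blocks, whose lengths $N_j$ are such that the numbers $\log(N_j/k)$ diverge at comparable rates. One explicit equation gives the thresholds for recovering all such signals simultaneously, all signals on a given support, and a given signal with worst-case amplitudes. The exponent $p$ may vary arbitrarily with the dimension. The equation thus covers the whole passage from the $\ell_1$ constants $2$ and $2e$ of Donoho and Tanner to the zero-norm limits $k$ and $2k$. The weights $(1+p\log(N_j/k))^{1-p/2}$ attain all three thresholds, and no weights chosen independently of the matrix do better. The proofs do not use the replica method.

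## 1. Introduction

A sparse vector $x\in\mathbb R^N$ is to be reconstructed from
$$y=Ax,\qquad A\in\mathbb R^{K\times N}.$$
When some parts of $x$ are known to be sparser than others, a natural Maximum-A-Posteriori (MAP) type estimator is
$$\hat x=\operatorname*{argmin}_{v:\,Av=y}u(v),\qquad u(v)=\sum_{n=1}^Nc_n|v_n|^p, \tag{1}$$
with weights $c_n>0$. Bereyhi and Müller [1] analyzed estimators with such asymmetric penalties by the replica method. They closed by asking what is gained when $p=1$ is replaced by $p<1$, a question studied without prior information in [2].

The convex case is well understood. For Gaussian matrices and $k\ll N$, about $2k\log(N/k)$ measurements recover a given $k$-sparse signal, and about $2e\,k\log(N/k)$ recover all of them [3]. Thresholds and optimal weights under prior information were derived in [4–7].

For $p<1$, Chartrand and Staneva [8] proved that $C_1(p)k+pC_2(p)k\log(N/k)$ Gaussian measurements suffice. The order $pk\log(N/k)$ is necessary for uniform recovery [9]. Thresholds in the limit $K/N\to1$, and bounds elsewhere, were given in [10, 11]. Sufficient conditions for the weighted scheme appear in [12]. Replica predictions exist [2, 13], but the replica symmetric ones are not reliable for non-convex penalties; see [13, 14]. We know of no published determination of the thresholds for $k\ll N$ and $0<p<1$, even with uniform weights.

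In this paper we find these thresholds and the optimal weights, for signals with finitely many very sparse blocks and matrices with Haar distributed kernel. The result holds for every sequence of exponents $p$. It concerns the global minimizer in (1), and we make no claim about computing it.

Several ingredients are borrowed. The achievability proof applies a first moment bound at every amplitude level, as in the generalized random energy model [15], and uses the sorting argument of [16]. The converse uses matching pursuit [17] in the manner of successive-refinement encoders [18], and Frieze's combination of a second moment bound with concentration [19]. Our contribution is to show that the two sides match.

## 2. Problem Formulation

Let $[N]$ be partitioned into blocks $\mathbb N_1,\dots,\mathbb N_J$ of sizes $N_1,\dots,N_J$. The prior information consists of integers $k_j\ge0$ with sum $k$. A set $S$ is *admissible* if $|S\cap\mathbb N_j|=k_j$ for all $j$. A signal is admissible if its support lies in an admissible set. With natural logarithms, put
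$$L_j=\log\frac{N_j}{k},\qquad L=\max_jL_j,\qquad H=\sum_{j=1}^Jk_jL_j .$$
There are $e^{H+O(k)}$ admissible sets, so $H$ is the entropy of the support to first order. For $n\in\mathbb N_j$ we write $L_n$ for $L_j$.

We consider any sequence of systems in which
$$J\text{ is fixed},\qquad k\to\infty,\qquad \min_jL_j\to\infty,\qquad L=O(\min_jL_j). \tag{2}$$
No relation between the growth rates of $k$ and $L$ is assumed. The exponent $p\in(0,1]$ may change along the sequence.

The kernel of $A$ is uniformly distributed among subspaces of codimension $K$. This covers Gaussian matrices and all rotationally invariant matrices of [1] with full row rank. We say that $x$ is *recovered* if $u(v)>u(x)$ for every $v\ne x$ with $Av=Ax$.

**Definition 1 (Recovery criteria).** *Weak recovery* of an admissible signal means that this signal is recovered. *Sectional recovery* on an admissible set $S$ means that all signals supported in $S$ are recovered. *Strong recovery* means that all admissible signals are recovered. To these criteria we attach, respectively,
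$$(k_0,H_0)=(0,0),\qquad (k,0),\qquad (k,H).$$

We write "w.h.p." for "with probability tending to one".

## 3. Asymptotic Performance

### 3.1. Thresholds and Optimal Weights

With the convention $0^0=1$, define
$$s=\frac p{2-p},\qquad \tau_p=2s^{1+s}(1-s)^{1-s},\qquad W=k+\tau_pH .$$
For $t\ge0$, let $\xi(t)\in(0,1]$ be the solution of $\xi-1-\log\xi=t$. For each criterion, set $K^\star=k_0+M^\star$, where $M^\star$ solves
$$M^\star\,\xi\!\left(\frac{2H_0}{M^\star}\right)^{s}=W. \tag{3}$$
The left side increases from $0$ to $\infty$, so the solution is unique. In particular, $K^\star=k+\tau_pH$ for weak recovery and $K^\star=2k+\tau_pH$ for sectional recovery.

**Theorem 1.** Assume (2). Fix $\varepsilon\in(0,1)$ and one of the three criteria.

(a) If $K\ge(1+\varepsilon)K^\star$ and
$$c_n=(1+pL_n)^{1-p/2}, \tag{4}$$
then the criterion holds w.h.p. In the weak and sectional cases, this is true for every deterministic sequence of admissible signals or sets.

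(b) If $K\le(1-\varepsilon)K^\star$, then for every deterministic choice of positive weights the criterion fails w.h.p. In the weak and sectional cases, it fails for a deterministic sequence of admissible signals or sets, which may depend on the weights.

The proof is given in Section 5. The weights in (b) need not be constant on blocks. The weak threshold refers to the least favorable amplitudes, and particular signals may need fewer measurements.

### 3.2. Two Limiting Forms

*Fixed $p$.* The weak and sectional thresholds are $(\tau_p+o(1))H$. The strong threshold is $(\sigma_p+o(1))H$, where $\sigma_p\,\xi(2/\sigma_p)^s=\tau_p$. Rounded values are as follows.

| $p$ | 1 | 0.9 | 0.75 | 0.5 | 0.25 |
|---|---|---|---|---|---|
| $\tau_p$ | 2 | 1.02 | 0.612 | 0.353 | 0.190 |
| $\sigma_p$ | $2e\approx5.44$ | 3.16 | 1.91 | 0.966 | 0.427 |

As $p\downarrow0$, we have $\tau_p\sim p$ and $\sigma_p\sim p/\Omega$, where $\Omega e^\Omega=1$.

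*Critical scaling.* If $pH/k\to\theta\in[0,\infty)$, the three thresholds divided by $k$ tend to
$$1+\theta,\qquad 2+\theta,\qquad 1+\nu,\quad\text{where }\ \nu e^{-\theta/\nu}=1+\theta. \tag{5}$$

## 4. Applications of the Main Results

### 4.1. The Gain of Non-convexity

Let $J=1$, so that $H=k\log(N/k)$. The table shows that $\ell_{1/2}$-minimization needs less than a fifth of the measurements of $\ell_1$-minimization under each criterion. Since $\sigma_{3/4}<\tau_1$, the exponent $p=3/4$ recovers *all* $k$-sparse signals from fewer measurements than $p=1$ needs for *one*.

The theorem also says how small $p$ must be to imitate the zero-norm. The limits $k$ for one signal and $2k$ for all signals are attained to first order exactly when $p\log(N/k)\to0$.

### 4.2. The Gain of Prior Information

**Example 1.** Let $k\sim N^{1/2}$, and let a block of length about $N^{3/4}$ contain 90% of the support. Then $H\sim0.55\,k\log(N/k)$. With uniform weights, permutation invariance of the kernel shows that the weak and sectional thresholds are those of $J=1$. For every fixed $p$, optimal weighting therefore saves 45% of the measurements under these two criteria. The ratio of the two weights in (4) tends to $2^{p/2-1}$.

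For fixed $p$, the weights (4) are asymptotically proportional to $L_n^{1-p/2}$. They move from $\sqrt{L_n}$ at $p=1$ toward the log-prior weights $L_n$ as $p$ decreases. They flatten again when $p$ is of order $1/L$. If $pL\to0$, weighting brings no first-order gain.

## 5. Large-System Analysis

### 5.1. Preliminaries

Recovery depends only on $\ker A$, so we take $A$ with independent $\mathcal N(0,1/K)$ entries. Adding rows shrinks the kernel. We may thus assume $\varepsilon\le1/4$, with $K=\lceil(1+\varepsilon)K^\star\rceil$ in (a) and $K=\lfloor(1-\varepsilon)K^\star\rfloor$ in (b). Implied constants may depend on auxiliary parameters which are held fixed as the system grows.

Put $M=K-k_0$. Since $\tau_p\asymp p$ and $e^{-1-t}\le\xi(t)\le e^{-t}$, we have $W\le M^\star=O(W)$. Hence
$$M\asymp K\asymp W\asymp k(1+pL),\qquad K=o(\min_jN_j).$$
As $\xi(2H_0/M)$ is non-decreasing in $M$, the ratio $\Gamma=M\xi(2H_0/M)^s/W$ satisfies
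$$\Gamma\ge1+\varepsilon\ \text{ in (a)},\qquad \Gamma\le1-\varepsilon\ \text{ in (b)}.$$
It suffices to argue along subsequences. We may therefore assume that $p$, $k/K$, $pH/K$ and each $pL_j$ converge, the last possibly to infinity. There are two cases.

*Case I: $p\to p_0>0$.* Here $k=o(K)$. Put $\kappa=2H/K$, $\kappa_0=2H_0/K$ and
$$q=s^{-1}(1-s)^{p-1}=(\tau_p/2)^{p/2-1}.$$
Then $\kappa\asymp1$ and
$$\Gamma^{1-p/2}\sim q\,\xi(\kappa_0)^{p/2}\big/\kappa^{1-p/2}. \tag{6}$$
We give index $n$ the *mass* $m_n=2L_n/K\asymp1/k$. Every admissible set has mass $\kappa$.

*Case II: $p\to0$.* Here $K=o(H)$, and
$$W\sim k+pH,\qquad \Gamma\sim Me^{-pH_0/M}/W. \tag{7}$$

Since $\prod_n(1+e^{-L_n})\le e^{Jk}$,
$$\#\Big\{U\subset[N]:\sum_{n\in U}L_n\le F\Big\}\le e^{F+Jk}. \tag{8}$$
For an $a\times b$ standard Gaussian matrix with $a\ge b$, all singular values lie within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$ [20]. So for given $F$, w.h.p. all sets in (8) satisfy
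$$\|A_U\|\le1+\sqrt{|U|/K}+\sqrt{2(F+(J+1)k)/K}. \tag{9}$$
In particular, $\|A_U\|=O(p^{-1/2})$ for all sets of size $O(k)$. In Case I, $\|A_U\|\le1+\sqrt D+o(1)$ for all sets of mass at most a constant $D$.

Finally, if a signal $x$ supported in $S$ is not recovered, some non-zero $h\in\ker A$ satisfies
$$u(h_{S^c})\le u(x)-u(x+h_S)\le u(h_S). \tag{10}$$
In particular $h_S\ne0$.

### 5.2. Proof of (a) in Case I

We first bound the probability that a group of entries shortens a residual. Define
$$\Lambda(r,y,E)=\sup_{t\ge0}\Big\{\log(1+tE)+\frac{tr^2}{1+tE}-ty^2\Big\}.$$
Note that $\Lambda(0,y,1)=y^2-1-\log y^2$ for $y\le1$, and that it vanishes for $y\ge1$.

**Lemma 1.**

(i) Let $b\in\mathbb R^K$ have norm $r$, and let $g\sim\mathcal N(0,EK^{-1}I_K)$. Then $\Pr\{\Lambda(r,\|b+g\|,E)>z\}\le e^{-Kz/2}$ for $z\ge0$.

(ii) For $0<y<r$ and $E>0$, the number $\Lambda=\Lambda(r,y,E)$ satisfies
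$$\Lambda\ge2\log(r/y),\qquad E^{p/2}\Lambda^{1-p/2}\ge q\,(r^p-y^p).$$

*Proof.* The Chernoff bound gives $\Pr\{\|b+g\|\le y\}\le e^{-K\Lambda(r,y,E)/2}$. Since $\Lambda$ is non-increasing in $y$, (i) follows. The first bound in (ii) comes from choosing $1+tE=r^2/y^2$.

For the second bound, choose $t>0$ with $r^2(1+tE)^{-2}+E(1+tE)^{-1}=y^2$. For $0\le\sigma\le E$, put $t_\sigma=t/(1+t(E-\sigma))$, and let $X$ solve
$$X'=1-2t_\sigma X,\qquad X(0)=r^2 .$$
Then $X>0$ and $X(E)=y^2$. The derivative of $t_\sigma X+\log(1+t(E-\sigma))$ is $-t_\sigma^2X$. Hence $\int_0^Et_\sigma^2X\,d\sigma\le\Lambda$.

For $z\ge0$ we have $pq(z-\frac12)\le z^{2-p}$. Indeed, for $p<1$ the left side is the tangent to the convex right side at $z=1/(1-s)$, and for $p=1$ the inequality is obvious. Therefore
$$-\big(qX^{p/2}\big)'=pqX^{p/2-1}\big(t_\sigma X-\tfrac12\big)\le(t_\sigma^2X)^{1-p/2}.$$
Integrate and apply Hölder's inequality. ∎

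Up to a common factor and factors $1+o(1)$, the weights (4) equal $m_n^{1-p/2}$. In this subsection we let $u$ denote the penalty with the latter weights. Thus $u(h)=\sum m_na_n^p$, where $a_n=|h_n|/\sqrt{m_n}$ is called the *amplitude* of entry $n$.

Suppose the criterion fails. By (10) and Hölder's inequality, some non-zero $h\in\ker A$ and admissible $S$ satisfy
$$u(h_{S^c})\le(1+o(1))\,\kappa^{1-p/2}\|h_S\|^p. \tag{11}$$
Here $S$ ranges over a deterministic family of at most $e^{H_0+O(k)}$ sets.

**Step 1: Grouping.** Fix a small $\delta>0$ and a large integer $T$. Sort $S^c$ by decreasing amplitude. Cut off consecutive groups $G_0,\dots,G_T$, each of mass in $[\delta,\delta+o(1)]$, and call the rest $R$. Normalize $\|h_{S\cup G_0}\|=1$, so that $u(h_{S^c})\le2\kappa^{1-p/2}$.

Let $\alpha_i$ be the smallest amplitude in $G_{i-1}$. The $\alpha_i$ are non-increasing, and
$$u(h_{G_{i-1}})\ge\delta\alpha_i^p,\qquad \|h_{G_i}\|^2\le(\delta+o(1))\alpha_i^2,\qquad i\delta\alpha_i^p\le2\kappa^{1-p/2}.$$

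**Step 2: The rest.** Cut $R$ into consecutive pieces of mass $D+o(1)$, the last possibly lighter. Amplitudes in the first piece are at most $\alpha_{T+1}$. In each later piece they are at most the mass-weighted mean amplitude of the preceding piece. By (9),
$$\|Ah_R\|\le\big(1+D^{-1/2}+o(1)\big)\big(D\alpha_{T+1}+\alpha_{T+1}^{1-p}\,u(h_R)\big).$$
If $p_0<1$, take $D=1$; the right side is then small for large $T$. If $p_0=1$, then $q\to1$, and we take first $D$ and then $T$ large. In both cases a fixed $T$ gives
$$q\|Ah_R\|^p\le u(h_R)+\delta. \tag{12}$$

**Step 3: A first moment bound at each level.** All groups have $O(k)$ elements, and the restrictions of $h$ to them have bounded norms. For any fixed accuracy, there are thus deterministic nets of size $e^{O(k)}$ on each possible support, from which we can choose

- a unit vector $v_0$ on $S\cup G_0$ approximating $h_{S\cup G_0}$;
- vectors $v_i$ on $G_i$, for $1\le i\le T$, approximating $h_{G_i}$ and satisfying $\|v_i\|^2\le\delta\alpha_i^2$.

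The last condition is met by moving $h_{G_i}$ slightly toward zero before rounding, with $0$ included in the net.

Put $r_{-1}=0$, $r_i=\|A(v_0+\dots+v_i)\|$ and $\Lambda_i=\Lambda(r_{i-1},r_i,\|v_i\|^2)$. Almost surely $r_i>0$ for all $i\ge0$ and all choices from the nets. Since $Ah=0$, (9) and (12) give, for fine enough nets,
$$qr_T^p\le u(h_R)+2\delta. \tag{13}$$

By (8), the number of possible prefixes $(v_0,\dots,v_i)$ is at most
$$\exp\big\{\tfrac K2(\kappa_0+(i+1)\delta+o(1))\big\}.$$
For a fixed prefix, the vectors $Av_l$ are independent, because the supports are disjoint. By Lemma 1(i), for $0<\gamma<1$ the conditional mean of $e^{(1-\gamma)K\Lambda_l/2}$ given the earlier vectors is at most $1/\gamma$. Apply Markov's inequality with a small fixed $\gamma$, and then a union bound. W.h.p., for all choices from the nets,
$$\Lambda_0+\dots+\Lambda_i\le\kappa'+i\delta\quad(0\le i\le T),\qquad\text{where }\kappa'=\kappa_0+2\delta. \tag{14}$$

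**Step 4: Combining the levels.** Write $\xi=\xi(\kappa')<1$, and set
$$\lambda=\frac{pq\,\xi^{p/2}}{2(1-\xi)},\qquad V(r)=\int_0^r\min\{pqz^p,2\lambda\}\frac{dz}z,\qquad \lambda_i=\min\{(1-\tfrac p2)\alpha_i^p,\lambda\}.$$
We claim that for $1\le i\le T$,
$$\delta\alpha_i^p+\lambda_i(\Lambda_i-\delta)\ge V(r_{i-1})-V(r_i). \tag{15}$$
The left side is non-negative, so we may assume $r_i<r_{i-1}$. If $\lambda_i=\lambda$, the left side is at least $\lambda\Lambda_i\ge2\lambda\log(r_{i-1}/r_i)$. Otherwise it equals
$$\alpha_i^p\big(\tfrac p2\delta+(1-\tfrac p2)\Lambda_i\big)\ge(\delta\alpha_i^2)^{p/2}\Lambda_i^{1-p/2}\ge q(r_{i-1}^p-r_i^p),$$
by the inequality of arithmetic and geometric means and Lemma 1(ii). Either bound implies (15).

The $\lambda_i$ are non-increasing and at most $\lambda$. Summation by parts in (14) gives $\sum_{i\ge1}\lambda_i(\Lambda_i-\delta)\le\lambda(\kappa'-\Lambda_0)$. Summing (15) and using (13), we get
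$$u(h_{S^c})\ge\sum_{i=1}^T\delta\alpha_i^p+u(h_R)\ge V(r_0)+\lambda(\Lambda_0-\kappa')-2\delta .$$

The case $i=0$ of (14) says that $r_0\ge\sqrt\xi$. On this range, $V(r)+\lambda\Lambda(0,r,1)$ is non-decreasing. This is clear for $r\ge1$, and for $\sqrt\xi\le r\le1$ the derivative is
$$r^{-1}\big[\min\{pqr^p,2\lambda\}-2\lambda(1-r^2)\big]\ge0 .$$
Its value at $\sqrt\xi$ is $q\xi^{p/2}+\lambda\kappa'$. Hence
$$u(h_{S^c})\ge q\,\xi(\kappa_0+2\delta)^{p/2}-2\delta.$$
For small $\delta$, this contradicts (6) and (11), because $\Gamma\ge1+\varepsilon$ and $\|h_S\|\le1$. ∎

### 5.3. Proof of (a) in Case II

When $p\to0$, the values of the entries can carry as much entropy as their positions. We count both.

Rescale (4) by a common factor so that $1+pL_n\le c_n\le(1+o(1))(1+pL_n)$. Suppose (10) holds, and scale $h$ and $x$ together so that $\|h_S\|^2=k$. Since $c_n\asymp W/k$, Hölder's inequality gives
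$$u(h_{S^c})\le u(h_S)\le(1+o(1))W,\qquad \sum_{n\notin S}|h_n|^p=O(k). \tag{16}$$

**Step 1: A union bound over a lattice.** We use a deterministic family of pairs $(S,b)$, where $b$ is an offset supported in $S$. In the sectional and strong cases, $b=0$. In the weak case we also allow $b=-2^lx_I/\|x_I\|_\infty$, for non-empty $I\subset\operatorname{supp}x$ and integers $0\le l\le k/p$. These offsets do not depend on the scaling of $x$. The family has at most $e^{H_0+o(K/p)}$ members.

For $z\in\mathbb Z^N$, let
$$\ell(z)=\sum_{n\notin S,\ z_n\ne0}L_n+(1+\sqrt p)\sum_{z_n\ne0}\log|z_n| .$$
Summing coordinate by coordinate gives $\sum_ze^{-\ell(z)}\le e^{O(k/\sqrt p)}=e^{o(K/p)}$. For fixed $w\neq0$, we have $\Pr\{\|Aw\|\le t\|w\|\}\le(\sqrt e\,t)^K$. So w.h.p., for all $(S,b)$ and all $z\ne-b$,
$$K\log\frac{\|z+b\|}{\|A(z+b)\|}\le H_0+\ell(z)+o(K/p). \tag{17}$$

**Step 2: Rounding at each level.** Let $a$ range over a fixed compact interval $\mathcal A\subset(0,\infty)$, and put $t_0=e^{-a/p}$.

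In the sectional and strong cases, set $I=\emptyset$ and $\mu_n=|h_n|$ for $n\in S$. In the weak case, set
$$I=\{n\in S:|x_n+h_n|<|h_n|,\ |x_n|>t_0\},\qquad \mu_n=\min\{|h_n|,|x_n+h_n|\}.$$
If $I=\emptyset$, let $t=t_0$. Otherwise choose $t=2^{-l}\|x_I\|_\infty\in(t_0/2,t_0]$. Since $\|x_I\|_\infty\le2\sqrt k$, we have $l=O(\log k+1/p)$. Thus $b=-x_I/t$ is an allowed offset.

Round $(h+x_I)/t$ toward zero to get $z\in\mathbb Z^N$. The error $f=h/t-(z+b)$ satisfies $|f_n|\le1$ for all $n$, and $|f_n|\le|h_n/t|^p$ off $S$. By (16), $\|f\|_1=O(k)$. Hence $f$ is a convex combination of $\{0,\pm1\}$-vectors with $O(k)$ non-zero entries. Using (9) for the first bound below, we obtain
$$\|A(z+b)\|=\|Af\|=O(\sqrt{k/p}),\qquad \|z+b\|\ge\sqrt k\,(1/t-1).$$

Moreover, $|z_n|\le2|h_n|/t_0$ off $S$, and $|z_n|\le2\mu_n/t_0+2$ on $S$. For $n\notin S$, put $a_n=-p\log(2|h_n|)$. Multiplying (17) by $p$ gives, uniformly in $a\in\mathcal A$,
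$$Ka\le pH_0+(1+\sqrt p)\Big[\sum_{n\in S}(a+p\log\mu_n)_++\sum_{n\notin S:\,a_n\le a}(pL_n+a-a_n)\Big]+o(K). \tag{18}$$

**Step 3: Integration.** Integrate (18) against $e^{-a}da$ over $\mathcal A$. The second sum contributes at most
$$\sum_{n\notin S}(1+pL_n)e^{-a_n}\le2^pu(h_{S^c}).$$

In the sectional and strong cases, the first sum is at most $ka+p\|h_S\|_1\le ka+pk$. With (16), this yields
$$\int_{\mathcal A}(Ma-pH_0)e^{-a}\,da\le(1+o(1))W .$$
The same integral over $(pH_0/M,\infty)$ equals $Me^{-pH_0/M}$. A suitable $\mathcal A$ therefore contradicts (7) and $\Gamma\ge1+\varepsilon$.

In the weak case, the first sum contributes at most $\sum_S\mu_n^p$. The function $y\mapsto(y+|h_n|)^p-y^p$ is non-increasing, so
$$|x_n|^p-|x_n+h_n|^p\le2^p|h_n|^p-\mu_n^p.$$
Since $c_n\ge1$, (10) gives $u(h_{S^c})+\sum_S\mu_n^p\le2^pu(h_S)$. Hence $K\int_{\mathcal A}ae^{-a}da\le(1+o(1))W$. For large $\mathcal A$, this contradicts $K\ge(1+\varepsilon)W$. ∎

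### 5.4. Proof of (b): Choosing the Signal

Take reference weights $w_n=m_n^{1-p/2}$ in Case I and $w_n=1+pL_n$ in Case II. Split each block into an upper and a lower half at a median of $c_n/w_n$. Choose a block with the smallest median, and rescale $c$ so that this median is one.

We call the lower half of this block the *pool*, and write $L_*$ for its value of $L_j$. Along a subsequence, the chosen block is always the same. Then $c_n\le w_n$ on the pool, while $c_n\ge w_n$ on the union $\mathbb T$ of all upper halves.

**Lemma 2.** Fix a small $\eta>0$. W.h.p. there is a signal $x$ with admissible support $S\subset\mathbb T$ which has the following properties.

- In Case I, $|x_n|=\sqrt{m_n/\kappa}$ on $S$, and $\|Ax\|^2\le\xi(\kappa_0)+\eta$.
- In Case II, $1\le|x_n|\le2$ on $S$, and $(\|Ax\|/\sqrt k)^p\le e^{-(1-\eta)pH_0/M}+o(1)$.

The signal depends only on the columns in $\mathbb T$. It is deterministic for the weak and sectional criteria.

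*Proof.* If $H_0=0$, any fixed signal with these magnitudes works, since $\|Ax\|/\|x\|\to1$ in probability.

Let $H_0=H$. In the upper half of block $j$, choose $k_j$ disjoint sections of size $\lfloor e^{L_j}/2\rfloor$. We consider supports which contain one index from each section. There are $e^{H-O(k)}$ of them.

*Case I.* Take positive entries, so that every candidate $x$ is a unit vector. Put $\xi=\xi(\kappa)$ and $t=1/\xi-1$. Then $\kappa=\log(1+t)-t\xi$. Let $Z$ count the candidates with $\|Ax\|^2\le\xi$. By the lower tail of the chi-square law, each has probability $e^{-H+o(K)}$. So $\mathbb EZ\ge e^{-o(K)}$.

Consider two candidates with inner product $\omega\in[0,1]$, and put $\beta_\pm=(1-\omega/2)(1\pm\omega)$. The Chernoff bound with parameter $(1-\omega/2)t$ shows that both are counted with probability at most
$$\exp\Big\{-\tfrac K2\big[\log(1+\beta_+t)+\log(1+\beta_-t)-(2-\omega)t\xi\big]\Big\}.$$
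We have $\beta_++\beta_-=2-\omega$. Also $\beta_+^2+\beta_-^2\le2-\omega$, because $(2-\omega)(1+\omega^2)\le2$. By the Cauchy–Schwarz inequality, for all $y\ge0$,
$$\frac{\beta_+}{1+\beta_+y}+\frac{\beta_-}{1+\beta_-y}\ge\frac{2-\omega}{1+y}.$$
Integrating over $[0,t]$ bounds the pair probability by $e^{-(2-\omega)H}$.

The set of sections on which the two candidates agree determines $\omega$, and each such set accounts for at most $e^{(2-\omega)H}$ pairs. Therefore $\mathbb EZ^2\le2^k$, and $\Pr\{Z>0\}\ge e^{-o(K)}$.

The minimum of $\|Ax\|$ over the candidates is a $K^{-1/2}$-Lipschitz function of the standard Gaussian matrix $\sqrt KA$. By Gaussian concentration, it is at most $\sqrt\xi+o(1)$ w.h.p.

*Case II.* Let $\pi$ be the law of a signal with uniform indices in the sections, uniform signs, and magnitudes uniform on $[1,2]$, all independent. Put $\vartheta=e^{-(1-\eta)H/M}$ and
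$$Z=\int\exp\Big\{-\frac{K\|Ax\|^2}{2\vartheta^2\|x\|^2}\Big\}\,\pi(dx).$$
Gaussian integration gives
$$\mathbb EZ=(1+\vartheta^{-2})^{-K/2},\qquad \frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\Big(1-\frac{\omega^2}{(1+\vartheta^2)^2}\Big)^{-K/2}, \tag{19}$$
where $\omega$ is the cosine of the angle between two independent samples from $\pi$.

Let $L_-=\min_jL_j$. The probability that the two supports share $i\ge1$ indices is at most $(3ek\,e^{-L_-}/i)^i$. Fix a small $\eta'>0$, and split the last expectation into three ranges.

1. Let $i\le ke^{-L_-/2}$. Then $|\omega|\le4i/k=o(1)$, and the integrand is at most $e^{K\omega^2}$. The random signs make $\omega$ sub-Gaussian with variance proxy $16i/k^2=o(1/K)$. This range contributes at most $1+o(1)$.

2. Let $ke^{-L_-/2}<i\le(1-\eta')k$. Then $\omega^2\le\min\{4i/k,\,1-\eta'/4\}$, so the integrand is $e^{O(Ki/k)}=e^{o(iL)}$. The probability is at most $(3e\cdot e^{-L_-/2})^i$. This range contributes $o(1)$.

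3. Let $i>(1-\eta')k$. This range has probability at most $e^{-H+\eta'kL+O(k)}$. Let $\phi$ be the angle between the two magnitude vectors in $[1,2]^k$. It is independent of the supports, and $|\omega|\le\cos\phi$. Comparison with the volume of a cylinder gives $\Pr\{\sin\phi\le y\}\le C^ky^{k-1}$. The integrand is at most $\max\{\sin^2\phi,\vartheta^2/2\}^{-K/2}$. By a dyadic decomposition, its mean is at most $e^{O(K)}\vartheta^{-(M+1)}=e^{(1-\eta)H+o(H)}$. For small $\eta'$, this range contributes $o(1)$.

The ratio in (19) thus tends to one, and $Z\ge\mathbb EZ/2$ w.h.p. Some $x$ then satisfies
$$\|Ax\|^2\le\|x\|^2\vartheta^2\big(\log(1+\vartheta^{-2})+1\big).$$
Since $\log(1/\vartheta)=O(1/p)$, raising this to the power $p/2$ proves the claim. ∎

The signal of Lemma 2 has
$$u(x)\ge\kappa^{1-p/2}\ \text{ in Case I},\qquad u(x)\ge(1-o(1))W\ \text{ in Case II}. \tag{20}$$

### 5.5. Proof of (b): A Cheaper Explanation of the Measurements

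We now represent $Ax$ by columns of the pool.

**Lemma 3.** Fix a small $\eta>0$ and $\beta\in(0,1]$. Let $\Pi$ be the orthogonal projection onto a subspace $E\subset\mathbb R^K$ of dimension $d\asymp K$. Let $r\in E$ and $n\le kL$. Suppose a fixed positive fraction of the pool columns is independent of $(E,r)$. Put
$$\gamma^2=1-e^{-2(1-\eta)L_*/d},\qquad \varrho^2=1-\beta(2-\beta)\gamma^2 .$$
Then each of the following holds w.h.p.

(i) There is a vector $v$ on $n$ of these columns with $\|r-\Pi Av\|\le\varrho^n\|r\|$. Its $i$th coefficient has magnitude at most $(1+\eta)\sqrt{K/d}\,\beta\gamma\varrho^{i-1}\|r\|$.

(ii) There is a vector $v$ on $2d$ of these columns with $\Pi Av=r$ and $\|v\|\le3\sqrt{K/d}\,\|r\|$.

*Proof.* Part (ii) follows from the singular value bound quoted before (9).

For (i), inspect the columns one at a time. Accept a column if its projection $g$ has norm at least $\sqrt{d/K}/(1+\eta)$ and has cosine at least $\gamma$ with the current residual $r'$. (If $r'=0$, use any fixed direction.) On acceptance, subtract $\beta\gamma\|r'\|\,g/\|g\|$ from $r'$. This multiplies its norm by at most $\varrho$.

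The norm condition has probability $1-o(1)$ and is independent of the direction. With $y_0=e^{-(1-\eta)L_*/d}$ and $y_1=e^{-L_*/d}$, the angle condition has probability at least
$$c\sqrt d\int_{y_1}^{y_0}\frac{y^{d-2}}{\sqrt{1-y^2}}\,dy\ \ge\ c'L^{-1/2}e^{-(1-\eta)L_*},$$
for absolute constants $c,c'>0$. Here we used $1-y^2\le2L/d$. The expected number of inspections needed is thus $O(kL^{3/2}e^{(1-\eta)L_*})=o(ke^{L_*})$. By Markov's inequality, the available columns suffice w.h.p. ∎

We distinguish three behaviors of $pL_*$.

**A. $pL_*\to\infty$.** This includes Case I, and here $M\sim K$. Apply Lemma 3(i) on half of the pool, with $E=\mathbb R^K$, $r=Ax$ and $n=\lfloor kL\rfloor$. Remove the remaining residual by part (ii) on the other half. In Case II we take $\beta=1$.

In both cases $1-\varrho^p\asymp1/k$, so $\varrho^{pn}\le e^{-cL}$ for some $c>0$. By Hölder's inequality and $K=O(kL)$, the last $2K$ columns contribute $o(k^{1-p/2})\|Ax\|^p$ to $\|v\|_p^p$. We obtain a vector $v$ on the pool with $Av=Ax$ and
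$$\|v\|_p^p\le\Big[\frac{(1+\eta)(\beta\gamma)^p}{1-\varrho^p}+o(k^{1-p/2})\Big]\|Ax\|^p .$$

In Case I, $\gamma^2\sim2(1-\eta)L_*/K$. This gives
$$u(v)\le\big(1+O(\eta)\big)\frac{\beta^{p-1}}{p(1-\beta/2)}\,\|Ax\|^p .$$
The fraction equals $q$ at $\beta=1-s$ when $p<1$, and tends to $q=1$ as $\beta\downarrow0$ when $p=1$. A suitable fixed $\beta$ and a small $\eta$ therefore make $u(v)$ at most $q\,\xi(\kappa_0)^{p/2}$ plus an arbitrarily small constant. By (6), (20) and $\Gamma\le1-\varepsilon$, we get $u(v)<u(x)$.

In Case II, $1-\varrho^p\sim(1-\eta)pL_*/K$. Also $\gamma^2=O(1/(pk))$, so $\gamma^p\le(1+o(1))k^{-p/2}$. Hence
$$u(v)\le\big(1+O(\eta)\big)\,M\,(\|Ax\|/\sqrt k)^p.$$
By Lemma 2, (7) and (20), again $u(v)<u(x)$ for small $\eta$.

**B. $pL_*\to\theta\in(0,\infty)$.** Now $p\to0$ and $K\asymp k$. The columns already in use span a non-negligible part of $\mathbb R^K$, and we exploit this by readjusting their coefficients.

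Fix a large integer $T$, put $\delta=1/T$ and $n=\lfloor\delta M\rfloor$, and then fix a sufficiently small $\eta$. We first show that w.h.p.
$$\text{every }A_U\text{ with }|U|\le K-\delta M\text{ has at most }n\text{ singular values below }e^{-\eta/p}. \tag{21}$$
By (9), a violating set has $\det(A_U^{\mathsf T}A_U)\le e^{-\eta n/p}$ in large systems. This determinant is a product of independent variables $\chi^2_d/K$ with $\delta M\le d\le K$. Its moment of any fixed order $-t$ is therefore $e^{O(K)}$. There are $e^{O(KL)}=e^{O(K/p)}$ sets, so Markov's inequality with a large $t$ proves (21).

Let $U_0=\emptyset$ in the weak case and $U_0=S$ otherwise. Start from $r_0=Ax$. We run $T$ stages, each on a fresh part of the pool and with $\beta=1$. Stage $0$ applies Lemma 3(i) for $n$ steps in $\mathbb R^K$, leaving a residual $r_1$. Put $d_0=K$.

At stage $i\ge1$, let $U_i$ consist of $U_0$ and the $in$ columns chosen so far. Let $E_i$ be the orthogonal complement of the leading $|U_i|-n$ left singular vectors of $A_{U_i}$. Its dimension is $d_i=M-(i-1)n$. The stage has two steps.

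1. Apply Lemma 3 to the projection of $r_i$ onto $E_i$. Use part (i) with $n$ steps if $i\le T-2$, and part (ii) if $i=T-1$. This gives a vector $v_i$ of norm $O(\|r_i\|)$, because $\gamma^2=1-\varrho^2$.

2. Cancel the component of $r_i-Av_i$ orthogonal to $E_i$ using the columns in $U_i$. By (9) and (21), this needs coefficients of norm $O(p^{-1/2}e^{\eta/p}\|r_i\|)$. Call what remains $r_{i+1}$.

We have $r_T=0$. For $i<T$, we have $\|r_i\|\le R_i$, where
$$R_0=\|Ax\|,\qquad R_{i+1}=R_i\,e^{-(1-\eta)nL_*/d_i}.$$
Thus $Ax=A(v+f)$, with $v$ supported on the pool and $f$ on $U_0$. The final coefficients on the columns of stage $i$ have norm $O(p^{-1/2}e^{\eta/p}R_i)$. Likewise, $\|f\|=O(p^{-1/2}e^{\eta/p}R_1)$.

For small $\eta$, stage $0$ ensures $(R_1/R_0)^p\le e^{-2\eta}$. By Lemma 2, $(\|f\|/\sqrt k)^p\le e^{-\eta}+o(1)$, so $\|f\|=o(\sqrt k)$. All but $o(k)$ entries of $x-f$ on $S$ therefore have magnitude at least $1/2$. Hence
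$$u(x-f)\ge(1-o(1))W.$$

On the other hand, Hölder's inequality in each stage gives
$$u(v)\le(1+\theta)e^\eta M\Big(\frac{R_0}{\sqrt k}\Big)^p\Big[\delta\sum_{i=0}^{T-2}\exp\Big\{-(1-\eta)\theta\sum_{l=1}^{i-1}\frac{\delta}{1-(l-1)\delta}\Big\}+4\delta+o(1)\Big].$$
As $\delta,\eta\downarrow0$, the bracket tends to $\int_0^1(1-y)^\theta dy=1/(1+\theta)$, apart from its $o(1)$ term. By Lemma 2 and (7), we can choose $\delta$ and $\eta$ so that $u(v)<u(x-f)$.

The signal $x-f$ is therefore not recovered. It is supported in $S$, and in the weak case it equals $x$.

**C. $pL_*\to0$.** Here $w_n\to1$ and $W\sim k$. In large systems, $M\le(1-\varepsilon/2)k$.

In the weak case, represent $Ax$ by the minimum-norm solution $v$ on $\lceil(1+\varepsilon/2)K\rceil$ pool columns. W.h.p. $\|v\|=O(\sqrt k)$. Hölder's inequality then gives $u(v)\le(1-\varepsilon^2/4+o(1))k<u(x)$.

In the other two cases, fix an admissible $S\subset\mathbb T$ and $M+1$ pool columns. The kernel of these $K+1$ columns is a uniformly distributed line, which we may take to be spanned by a standard Gaussian vector $h$. Since $\mathbb E\big||h_n|^p-1\big|\to0$, w.h.p.
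$$u(h_{S^c})\le(1+o(1))M<(1-o(1))k\le u(h_S).$$
The signals $h_S$ and $-h_{S^c}$ have the same measurements, so $h_S$ is not recovered.

This completes the proof of Theorem 1. ∎

## 6. Conclusion

For very sparse block signals and matrices with Haar distributed kernel, equation (3) gives the weak, sectional and strong thresholds of optimally weighted $\ell_p$-minimization for all $0<p\le1$. The prior information enters the thresholds only through the support size $k$ and the entropy $H$, and the weights (4) are optimal to first order for all three criteria. This answers the question raised in [1] in the noise-free regime (2). The theorem does not determine the thresholds at fixed positive sparsity factors, and it does not treat noise or efficient algorithms.
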